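# Exact Deterministic Policy Gradients Can Stall Forever Where Smoothed Ones Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compatible policy gradient (CPG) replaces the action-gradient of a critic by that of its Gaussian smoothing. Its analysis treats smoothing as a bias, accepted in return for tolerance to critic error. We ask whether smoothing can safely be removed once the critic is exact, and show that for an unrestricted actor it cannot. Take any linear quadratic regulator with nonzero input matrix and a stable, invertible optimal closed loop. There are smooth policies, arbitrarily close to optimal in any number of derivatives, from which the exact deterministic policy gradient flow runs forever and never removes one percent of the initial suboptimality. With prescribed step sizes, however small, the return can diverge to $-\infty$. From the same policies, CPG converges linearly to the optimum. More generally, we prove local linear convergence of CPG assuming regularity of the optimal $Q$-function alone, and obtain the sharp constant in its radius of convergence.

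## 1 Introduction

Many actor-critic methods for continuous control are built on the *deterministic policy gradient* (DPG) [1, 2, 3]. They move the action chosen at each state along the action-gradient of a critic. A critic is fitted to values, however, and accurate values need not have accurate derivatives.

Saglam and Kalogerias [4] address this mismatch with the *compatible policy gradient* (CPG), which evaluates the critic at Gaussian perturbations of the action with standard deviation $\mu$. Suppose the critic has root-mean-square error $\mathcal E$ at these actions, and the true $Q$-function has a $G$-Lipschitz action-gradient. They bound the policy gradient error by a multiple of $\mathcal E/\mu+G\mu$. For an exact critic, this bound is best at $\mu=0$, where CPG becomes DPG.

That bound concerns a single update. During training, each update also reshapes the $Q$-function that the next update differentiates. This leads to our question: *does smoothing still serve a purpose when the critic is exact?*

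We show that it can decide whether learning takes place at all. Our results are:

1. On the linear quadratic regulator, the exact DPG flow of an unrestricted actor can stall permanently, from arbitrarily small smooth perturbations of the optimal policy (Theorem 1). This is the main result.
2. With finite steps, the same method can diverge at any prescribed speed (Theorem 2).
3. On the same problem, CPG converges linearly from every measurable policy within an explicit multiple of $\mu$ of the optimum. A version of this holds for general dynamics and inexact critics (Theorem 3).

## 2 Related Work

Gaussian two-point estimates come from zeroth-order optimization [5] and were applied to deterministic policies in [6]. Smoothing inside the Bellman equation is studied in [7, 8]. Policy gradient methods converge globally on the regulator when policies are linear [9], which Bhandari and Russo [10] explain through closure under policy improvement. For unrestricted deterministic policies, Ju and Lan [11] analyze exact policy mirror descent under a curvature condition on $Q^\pi$ for *every* policy $\pi$. Theorem 3 is local, but it needs regularity only of $Q^*$.

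Two earlier works are closest to our negative results. Reisinger, Stockinger and Zhang [12, Section 2.2] observe, for continuous-time systems, that a gradient step on a feedback law costs one derivative. They conclude that the iteration may be ill-defined and adopt a different, model-based direction. We show that the method can fail to converge even when it is well-defined for all time and improves monotonically. Chen and Agazzi [13] construct a two-parameter nonlinear policy class with a spurious local optimum on a particular scalar regulator. Our failure involves no restriction on the actor and occurs in every dimension, arbitrarily near the optimum.

Value functions can also be rough because the closed loop expands distances [14, 15], and exploration noise is known to mollify such objectives [16]. Our examples start from a contracting closed loop with a smooth value function. The algorithm itself creates the roughness.

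We borrow three classical ideas. Smoothing to offset a loss of derivatives is the principle of Nash–Moser iteration [17]. The quadratic smallness of $Q^*-Q^\pi$ underlies the interpretation of policy iteration as Newton's method [18]. Our separation of resonant and nonresonant terms is a form of averaging [19].

## 3 Technical Preliminaries

Consider a Markov decision process (MDP) with actions in $\mathbb R^p$, discount $\gamma\in(0,1)$, initial distribution $\rho^0$, and an optimal deterministic policy $\pi^*$. A measurable deterministic policy $\pi$ has value functions $V^\pi,Q^\pi$, normalized discounted state distribution $\rho^\pi$, and return $J(\pi)=\mathbb E_{\rho^0}V^\pi$. Stars denote optimal quantities. The *value gap* $W^\pi=V^*-V^\pi\ge0$ satisfies

$$Q^\pi(s,a)=Q^*(s,a)-\gamma\,\mathbb E[W^\pi(s')\mid s,a].\tag{1}$$

We also use the performance difference identity [20],

$$W^\pi(s)=\mathbb E_\pi\Big[\sum_{i\ge0}\gamma^i\big(V^*(s_i)-Q^*(s_i,\pi(s_i))\big)\,\Big|\,s_0=s\Big].\tag{2}$$

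It follows by telescoping when the rewards under $\pi$ and $\pi^*$ are bounded. It also holds for the regulator below whenever $\pi-\pi^*$ is bounded.

**The regulator.** Let $s'=As+Ba$ on $\mathbb R^d$, with $B\ne0$ and a negative definite quadratic reward. We assume that the optimal policy $\pi^*(s)=Ks$ exists and that $L=A+BK$ is invertible with spectral radius below one. An example is $s'=s/2+a$ with reward $-s^2-a^2$. For some matrix $M\succ0$,

$$Q^*(s,a)=V^*(s)-\tfrac12\|a-Ks\|_M^2,\qquad \|e\|_M^2=e^\top Me.$$

Write $e=\pi-\pi^*$ and $s'=Ls+Be(s)$. Then (1) gives

$$W^\pi(s)=\tfrac12\|e(s)\|_M^2+\gamma W^\pi(s'),\qquad \nabla_aQ^\pi(s,\pi(s))=-Me(s)-\gamma B^\top\nabla W^\pi(s'),\tag{3}$$

the second wherever $W^\pi$ is differentiable at $s'$.

Choose state coordinates in which $\|L\|<1$, and let $\mathcal S$ be the closed unit ball. Let $\rho^0$ be a distribution on $\mathcal S$ with density bounded away from zero. Actors are trained on $\mathcal S$ and equal $\pi^*$ outside it. The trajectories in Theorem 1 never leave $\mathcal S$. We write $\|\cdot\|_{C^m}$ for the largest supremum of the operator norms of the derivatives of orders $0,\dots,m$.

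## 4 Smoothing with an Exact Critic

### 4.1 Problem Statement

The natural deterministic policy gradient of [1] projects $\nabla_aQ^\pi(s,\pi(s))$, in $L^2(\rho^\pi)$, onto the directions available to the actor. To isolate the effect of smoothing, we remove the approximation error of both actor and critic. The update is then

$$\pi_{k+1}(s)=\pi_k(s)+\eta_k\nabla_aQ^{\pi_k}(s,\pi_k(s)).\tag{4}$$

Its continuous-time version is the *DPG flow*

$$\partial_t\pi_t(s)=\nabla_aQ^{\pi_t}(s,\pi_t(s)).\tag{5}$$

Here $t$ is training time. A *solution* is a family of policies such that, for every $s\in\mathcal S$ and $t\ge0$, both sides of (5) exist and agree, and $V^{\pi_t}(s)$ is nondecreasing in $t$.

For a measurable critic $Q_\psi$ and $\boldsymbol u\sim\mathcal N(0,I_p)$, the corresponding CPG update is

$$\pi_{k+1}=\pi_k+\eta\,\hat g^{\pi_k}_{\mu_k,\psi_k},\qquad 
\hat g^\pi_{\mu,\psi}(s)=\mathbb E_{\boldsymbol u}\Big[\frac{Q_\psi(s,\pi(s)+\mu\boldsymbol u)-Q_\psi(s,\pi(s))}{\mu}\,\boldsymbol u\Big].\tag{6}$$

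There is good reason to expect (5) to converge on the regulator. Differentiating (3) gives

$$\nabla W^\pi(s)=\gamma L^\top\nabla W^\pi(s')-De(s)^\top\nabla_aQ^\pi(s,\pi(s)).\tag{7}$$

Suppose $\pi$ is stationary, keeps $\mathcal S$ invariant, and has $C^1$ error and value gap. Then (7) forces $\nabla W^\pi=0$, and (3) gives $\pi=\pi^*$. So there are no spurious stationary policies of this kind. However, (7) also feeds the derivative of the policy back into the update, and this term causes the failure.

### 4.2 Failure of Exact Deterministic Policy Gradients

**Theorem 1 (Permanent stall).** *Consider any regulator as in Section 3. For every $m\ge1$ and $\epsilon\in(0,1)$, there is a $C^\infty$ policy $\pi_0$ with $\|\pi_0-\pi^*\|_{C^m}\le\epsilon$ such that (5) has a unique solution on $[0,\infty)$, and*

$$J^*-J(\pi_t)\ \ge\ (1-\epsilon)\big(J^*-J(\pi_0)\big)\ >\ 0\qquad\text{for all }t\ge0.$$

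The proof is in Appendices A.1–A.3. We describe the mechanism here.

A faint ripple in the policy at one state appears in the $Q$-function of the preceding state. Ordinarily the action there sweeps across the ripple as it improves, and the effect averages out. But if the policy errors at two consecutive states have opposite effects, their sweeps cancel. The earlier action then stays in phase with the ripple, which is amplified by a factor proportional to its frequency.

After $n$ such pairs of states, a ripple that was negligible in $C^n$ has grown into steep barriers in the $Q$-function. Each family of barriers holds the actions behind it for a finite time. Infinitely many families fit into one smooth initial policy, and together they hold those actions forever.

For $m\ge2$ and small $\epsilon$, differentiating (2) shows that $Q^{\pi_0}(s,\cdot)$ is uniformly strongly concave with a uniformly Lipschitz gradient. Thus hypotheses of the kind used in [4, 11] hold at initialization, but the flow does not preserve them.

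With finite steps, even monotonicity is lost (see Appendix A.4).

**Theorem 2 (Divergence).** *Consider any regulator as in Section 3. Fix $m\ge1$, $\epsilon>0$, step sizes $0<\eta_k<1/\|M\|$, and any real numbers $\Delta_k$. There is a $C^\infty$ policy $\pi_0$ with $\|\pi_0-\pi^*\|_{C^m}\le\epsilon$ and the following property. Every sequence of measurable policies that starts at $\pi_0$, and obeys (4) wherever in $\mathcal S$ the gradient exists, satisfies*

$$J^*-J(\pi_k)\ge\Delta_k\qquad\text{for all }k>m.$$

### 4.3 Provable Convergence of Compatible Policy Gradients

We now allow a general MDP, with possibly stochastic or discontinuous transitions.

**Assumption 1.** For every $s$, the function $Q^*(s,\cdot)$ has an $H$-Lipschitz Hessian. There are $0<\alpha\le G$ and $\bar r>0$ such that $\alpha I\preceq-\nabla_a^2Q^*(s,a)\preceq GI$ whenever $\|a-\pi^*(s)\|\le\bar r$. Identity (2) holds whenever $\|\pi-\pi^*\|_\infty\le\bar r$.

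The regulator satisfies this with $H=0$ and any $\bar r$. Define

$$R_\mu=2\sqrt{2\pi}\;\frac{(1-\gamma)\,\alpha}{\gamma\,G}\,\mu,\qquad r_k=\|\pi_k-\pi^*\|_\infty.$$

We measure the critic by a uniform version of the perturbation representation error of [4]:

$$\mathcal E_k=\sup_s\Big(\mathbb E_{\boldsymbol u}\big|(Q_{\psi_k}-Q^{\pi_k})(s,\pi_k(s)+\mu_k\boldsymbol u)\big|^2\Big)^{1/2}.$$

**Theorem 3 (Convergence of CPG).** *Let Assumption 1 hold and let $0<\eta\le1/G$. Whenever $r_k\le\bar r$, the update (6) satisfies*

$$r_{k+1}\le(1-\eta\alpha)\,r_k+\eta\Big[\frac{\alpha r_k^2}{R_{\mu_k}}+\frac{\mathcal E_k}{\mu_k}+\frac{Hp\mu_k^2}{2}\Big].\tag{8}$$

*(i) Suppose $H=0$, the critics are exact, and $\mu_k=\mu$. If $r_0<R_\mu$ and $r_0\le\bar r$, then*

$$r_k\le r_0\exp\big(-\alpha(1-r_0/R_\mu)\,\eta k\big).$$

*(ii) In general, let $\mu_k=\mu_0(1-\eta\alpha/4)^k$. If $r_0\le R_{\mu_0}/2\le\bar r$, $\ 8Hp\mu_0^2\le\alpha R_{\mu_0}$, and $16\,\mathcal E_k\le\alpha\mu_kR_{\mu_k}$ for all $k$, then*

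$$r_k\le\tfrac12R_{\mu_0}(1-\eta\alpha/4)^k.$$

*(iii) The constant $2\sqrt{2\pi}$ in (i) is sharp over this class of MDPs. For every $\gamma$ and $\mu$, there is such an MDP with $H=0$ in which exact CPG has a suboptimal fixed point at distance $R_\mu$ from $\pi^*$.*

The proof is in Appendix A.5. To compare the two methods, fix any $\mu>0$ and take $\epsilon<R_\mu$ in Theorems 1 and 2. From those same initial policies, CPG converges linearly to $\pi^*$, with no residual bias. Its rate per unit of training time $\eta k$ does not deteriorate as $\eta\to0$.

The reason is that $Q^*-Q^\pi$ has size $O(r^2)$ at distance $r$ from the optimum, although its slope can be arbitrarily large. DPG responds to that slope. CPG responds only to the size divided by $\mu$.

**Parameterized actors.** The estimate also covers the parameter update of [4]. Let $\pi_\theta(s)=\pi^*(s)+\Phi(s)^\top(\theta-\theta^*)$, with measurable features satisfying $\|\Phi\|\le1$ and $\mathbb E_{\rho^0}[\Phi\Phi^\top]\succeq\sigma I$. Update $\theta$ by $\eta\,\mathbb E_{\rho^{\pi_\theta}}[\Phi\hat g]$. Then (8) holds for $r_k=\|\theta_k-\theta^*\|$, with $1-\eta\alpha$ replaced by $1-\eta\alpha\sigma(1-\gamma)$. No derivative of the features enters.

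## 5 Conclusions and Future Work

Action smoothing was introduced in CPG to protect the actor from errors in the critic. It also protects the actor from fine structure in the true $Q$-function, which exact gradient ascent can generate from almost optimal smooth policies. On the regulator, this separates permanent failure from linear convergence.

**Future Work.** Our negative results concern unrestricted actors, noise-free dynamics and specially constructed initial policies. We have not shown that the stall is typical, or measured it for neural actors of fixed size. Theorem 3 is local and uses exact expectations over the perturbation. Extending it to sampled updates, and finding the exact radius for the regulator itself, remain open.

## A Supporting Details for Section 4

### A.1 Unfolding the Regulator

Fix an open ball $D\subset\{s:\|L\|<\|s\|<1\}$. Since $L$ is injective and $L\mathcal S\cap D=\emptyset$, the *levels* $L^lD$, $l\ge0$, are pairwise disjoint. The rest of $\mathcal S$ is mapped into itself by $L$.

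For $x\in D$, put $e^l(x)=e(L^lx)$, $W^l(x)=W(L^lx)$ and $B_l=L^{-l-1}B$. The successor of $L^lx$ is $L^{l+1}y$, where $y=x+B_le^l(x)$. As long as $y\in D$, equations (3) and (5) become

$$\dot e^l=-Me^l-\gamma B_l^\top\nabla W^{l+1}(y),\qquad W^l=\tfrac12\|e^l\|_M^2+\gamma W^{l+1}(y).\tag{9}$$

Regard (9) as a system on all of $\mathbb R^d$, with $W^{N+1}=0$ and smooth initial data on levels up to $N$. It can be solved in decreasing order of $l$, since each level is an ordinary differential equation with parameter $x$. The chain rule gives

$$\partial_tW^l=-\|\dot e^l\|^2+\gamma\,(\partial_tW^{l+1})(y).$$

By induction, $W^l_t$ is nonincreasing in $t$, and

$$\tfrac12\|e_t^l(x)\|_M^2\le W_t^l(x)\le W_0^l(x).\tag{10}$$

The solution is therefore global, unique and smooth. It vanishes at every $x$ where all the initial data vanish.

Choose an eigenvector $v$ of $M$ with $Bv\ne0$, and let $\nu>0$ be its eigenvalue. By avoiding countably many hyperplanes, choose a unit vector $\zeta$ with $\zeta^\top B_lv\ne0$ for all $l$. Set

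$$\langle x\rangle=\zeta^\top x,\qquad b_l=B_l^\top\zeta,\qquad v_l=v/(b_l^\top v).$$

Thus $Mv_l=\nu v_l$ and $b_l^\top v_l=1$.

### A.2 Formation of Barriers

**Lemma 1.** *Let $n\ge1$, $N=2n+1$, $T\ge1$ and $\Lambda,\epsilon>0$. Let $\chi\in C_c^\infty(\mathbb R^d;[0,1])$ equal one near a compact set $P$. There are smooth data $e_0^1,\dots,e_0^N$, supported in $\operatorname{supp}\chi$ and of $C^n$ norm at most $\epsilon$, and a two-sided arithmetic progression $Z$ of step at most $\epsilon$, with the following property. The solution of (9) with $W^{N+1}=0$ satisfies*

$$\nabla W_t^1(x)\in[\Lambda,\infty)\,\zeta\qquad\text{whenever }x\in P,\ \langle x\rangle\in Z,\ 1/T\le t\le T.$$

*Proof.* We use a small number $c>0$, a large number $\Gamma$ and a large frequency $\omega$, chosen in this order in Step 5. We first work without the cutoff.

**Step 1: Plane waves.** Let $\sigma_l=1$ for odd $l$ and $\sigma_l=-1$ for even $l$. Take

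$$e_0^l=\sigma_lc\,v_l\quad(l<N),\qquad e_0^N=\big(c+\Gamma\omega^{-n-1}\cos\omega\langle x\rangle\big)v_N.$$

Put $\kappa(t)=ce^{-\nu t}$ and $z=\omega\langle x\rangle$. Without the cosine, the solution is $e^l=\sigma_l\kappa v_l$, with value gaps $\bar W^l(t)$ independent of $x$. With it, write

$$e^l=\sigma_l\kappa v_l+\omega^{-1}h_l(t,z),\qquad W^l=\bar W^l(t)+\omega^{-1}F_l(t,z).$$

The functions $h_l,F_l$ are $2\pi$-periodic in $z$, and $h_l(0,\cdot)=0$ for $l<N$. With primes denoting $z$-derivatives, (9) reads

$$\begin{aligned}
Y_l&=z+\sigma_l\omega\kappa+b_l^\top h_l,\\
\dot h_l&=-Mh_l-\gamma\omega\,b_l\,F_{l+1}'(t,Y_l),\\
F_l&=\sigma_l\nu\kappa\,v_l^\top h_l+\frac{\|h_l\|_M^2}{2\omega}+\gamma F_{l+1}(t,Y_l).
\end{aligned}\tag{11}$$

Below, $O(\cdot)$ bounds a function and each of its $z$-derivatives, uniformly on $[0,T]\times\mathbb R$. Constants may depend on everything except $\omega$.

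Say that $F$ *has amplitude $\delta$* if

$$F=\delta\,\xi(t)\cos(z-z_0)+O(\delta/\omega),\qquad \dot F=O(\delta),\tag{12}$$

where $\xi$ is smooth and positive on $(0,T]$, and neither $\xi$ nor $z_0$ depends on $\Gamma$ or $\omega$. Since $h_N=\Gamma\omega^{-n}e^{-\nu t}\cos(z)\,v_N$, the function $F_N$ has amplitude $\Gamma\omega^{-n}$.

Suppose now that $l\ge2$ is even and $F_{l+1}$ has amplitude $\delta$, with $\omega\delta\le\Gamma$. Steps 2 and 3 compute $F_l$ and $F_{l-1}$. Both use the following observation.

If the input $F$ to a level of (11) is $O(\delta)$, then $h,\dot h=O(\omega\delta)=O(1)$. For $h$ itself this follows by integration. Each $z$-derivative of $h$ solves a linear equation with bounded coefficients, zero initial value and forcing of size $O(\omega\delta)$, by induction on its order. Grönwall's inequality gives the claim. In particular, composition with $Y$ preserves all $O(\cdot)$ bounds.

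**Step 2: The even level moves the wave.** Here $\dot Y_l=\omega\nu\kappa+O(1)$. Hence $g=F_{l+1}(t,Y_l)$ satisfies

$$\dot g=\omega\nu\kappa\,F_{l+1}'(t,Y_l)+O(\delta).$$

Define $\tilde h=h_l+\gamma b_l\,g/(\nu\kappa)$. The terms of order $\omega\delta$ in its derivative cancel, leaving

$$\partial_t\tilde h=-M\tilde h+O(\delta),\qquad \tilde h(0,\cdot)=O(\delta).$$

So $\tilde h$, $\partial_t\tilde h$ and $h_l$ are all $O(\delta)$. Put $S=-\nu\kappa\,v_l^\top\tilde h$. Since $v_l^\top b_l=1$, the last line of (11) becomes $F_l=2\gamma g+S+O(\delta^2/\omega)$. Using $\delta^2\le\Gamma\delta/\omega$, we obtain

$$F_l=2\gamma\delta\,\xi\cos(z-z_0-\omega\kappa)+S+O(\delta/\omega),\qquad S,\dot S=O(\delta).\tag{13}$$

Differentiating the last line of (11) also gives $\dot F_l=O(\omega\delta)$.

**Step 3: The odd level amplifies it.** Write $h,b,Y$ for $h_{l-1},b_{l-1},Y_{l-1}$. Now $Y=z+\omega\kappa+b^\top h$, so the phase $\omega\kappa$ in (13) cancels:

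$$\dot h=-Mh+2\gamma^2\omega\delta\,\xi\,b\sin(z-z_0+b^\top h)-\gamma\omega\,b\,S'(t,Y)+O(\delta).$$

Since $\dot Y=-\omega\nu\kappa+O(1)$ and $S,\dot S=O(\delta)$,

$$-\omega S'(t,Y)=\frac{d}{dt}\Big[\frac{S(t,Y)}{\nu\kappa}\Big]+O(\delta).$$

After variation of constants and integration by parts, this term contributes only $O(\delta)$. Therefore

$$h(t,z)=2\gamma^2\omega\delta\int_0^te^{-(t-\tau)M}b\;\xi(\tau)\sin\big(z-z_0+b^\top h(\tau,z)\big)\,d\tau+O(\delta).\tag{14}$$

The last line of (11) gives

$$F_{l-1}=\nu\kappa\,v_{l-1}^\top h+O(\delta),\qquad \dot F_{l-1}=O(\omega\delta).\tag{15}$$

Note that $v_{l-1}^\top e^{-(t-\tau)M}b=e^{-\nu(t-\tau)}$. Define

$$\xi^+(t)=2\gamma^2\nu\kappa(t)\int_0^te^{-\nu(t-\tau)}\xi(\tau)\,d\tau.$$

This is positive on $(0,T]$ and independent of $\Gamma$ and $\omega$.

If $\omega^2\delta\le\Gamma$, dropping $b^\top h$ from the sine in (14) costs $O(\omega^2\delta^2)=O(\delta)$. Then $F_{l-1}=\omega\delta\,\xi^+\sin(z-z_0)+O(\delta)$, so $F_{l-1}$ has amplitude $\omega\delta$. Applying this $n-1$ times shows that $F_3$ has amplitude $\Gamma/\omega$.

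**Step 4: The last pair of levels.** Use (14) with $l=2$ and $\omega\delta=\Gamma$. At $z=z_0$, Grönwall's inequality gives $h(t,z_0)=O(1/\omega)$. Differentiating (14) there yields

$$h'(t,z_0)=2\gamma^2\Gamma\int_0^te^{-(t-\tau)M}b\;\xi(\tau)\big(1+b^\top h'(\tau,z_0)\big)\,d\tau+O(1/\omega).\tag{16}$$

By Grönwall's inequality again, $b^\top h'(t,z_0)=X(t)+O(1/\omega)$, where

$$X(t)=2\gamma^2\Gamma\int_0^tb^\top e^{-(t-\tau)M}b\;\xi(\tau)\,(1+X(\tau))\,d\tau.$$

The kernel is nonnegative, so Picard iteration gives $X\ge0$. Substituting into (16) and then (15), we find

$$F_1'(t,z_0)\ge\Gamma\xi^+(t)-O(1/\omega).\tag{17}$$

Recall that $\nabla W^1=F_1'\,\zeta$. We take $Z=(z_0+2\pi\mathbb Z)/\omega$.

**Step 5: Cutoff and choice of constants.** Multiply all initial data by $\chi$. Let $\chi=1$ on the open $\varrho$-neighborhood of $P$. Provided $\Gamma\omega^{-n-1}\le c$, inequality (10) bounds every displacement $\|B_le_t^l\|$ by $Cc$, with or without the cutoff. Here $C$ does not depend on $c,\Gamma,\omega$.

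Choose $c$ with $Cc<\varrho/N$. By descending induction, the two solutions agree at level $l$ on the open $(l\varrho/N)$-neighborhood of $P$. So (17) applies on $P$ to the cut-off solution.

The cut-off data have $C^n$ norm at most $C'(c+\Gamma/\omega)$, with $C'$ also independent of $c,\Gamma,\omega$. Require in addition that $C'c<\epsilon/2$. Next choose $\Gamma$ with $\Gamma\min_{[1/T,T]}\xi^+>\Lambda$. Every sufficiently large $\omega$ then gives all the conclusions. ∎

### A.3 Proof of Theorem 1

Decreasing $\epsilon$, we may assume $\|L\|+\|B\|\epsilon<1$. Let $D$ have radius $3\varrho$. Let $D_1,D_2$ be the concentric closed balls of radii $\varrho$ and $2\varrho$. Put

$$\beta^2=b_0^\top M^{-1}b_0,\qquad \Lambda=\frac{2\|M\|}{\gamma\|b_0\|}.$$

Note that $|b_0^\top e|\le\beta\|e\|_M$ for every $e$.

**Step 1: The error that will persist.** Choose a smooth nonzero $f\ge0$ supported in $D_1$, and set

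$$e_0^0=-f\,M^{-1}b_0/\beta^2.$$

Then $b_0^\top e_0^0=-f$ and $\|e_0^0\|_M=f/\beta$. Scale $f$ down so that $\|e_0^0\|_{C^m}\le\epsilon/2$ and

$$\|e\|_M^2\le2\sup f^2/\beta^2\quad\Longrightarrow\quad\|e\|\le1\ \text{ and }\ \|B_0e\|<\varrho.\tag{18}$$

Choose $\ell>0$ and then $w>0$ so small that

$$2w\le\frac{\sup f^2}{\beta^2},\qquad \beta\sqrt{2w}<\frac\ell2,\qquad \mathbb E_{\rho^0}(f-\ell)_+^2\ge(1-\epsilon)\big(\mathbb E_{\rho^0}f^2+2\beta^2w\big).\tag{19}$$

**Step 2: The barriers.** For $j\ge1$, define

$$\begin{aligned}
O_j&=\{x\in D:\ \langle x\rangle/\ell\in\mathbb Z+8^{-j}(-3,-\tfrac12)\},\\
P_j&=\{x\in D_2:\ \langle x\rangle/\ell\in\mathbb Z+8^{-j}[-2,-1]\}.
\end{aligned}$$

The open sets $O_j$ are pairwise disjoint. Within each *cell* $\{i\ell\le\langle x\rangle<(i+1)\ell\}$, they lie in the upper half and accumulate only at the upper face. Choose $\chi_j\in C_c^\infty(O_j;[0,1])$ equal to one near $P_j$.

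Apply Lemma 1 with $\chi_j$, $P_j$, $\Lambda$, $n=m+j$ and $T=j$. Take its tolerance so small that:

- The data, placed on levels $1,\dots,2n+1$, have $C^{m+j}$ norm at most $2^{-j-1}\epsilon$ as a function of $s$.
- The progression $Z_j$ has step less than $8^{-j}\ell$.
- The initial value gaps are at most some $w_j\le w$.
- If $\frac12\|e\|_M^2\le w_j$ and $0\le l\le2n+1$, then $\|B_le\|<\operatorname{dist}(\operatorname{supp}\chi_j,O_j^c)$.

Let $e_0$ be the sum of $e_0^0$ and all these data. The series converges in every $C^k$. Thus $\pi_0=\pi^*+e_0$ is smooth, $\|e_0\|_{C^m}\le\epsilon$, and

$$W_0\le f^2/(2\beta^2)+w\quad\text{on }\mathcal S.\tag{20}$$

**Step 3: States with $f=0$.** Any solution obeys (10), because its values are nondecreasing. In particular, it has $e_t=W_t=0$ wherever $W_0=0$. We define it that way there.

Next consider $L^lx$ with $x\in\operatorname{supp}\chi_j$, where $l\ge1$ or $f(x)=0$. By (10) and Step 2, the next unfolded point stays in a compact subset of $O_j$. Solving (9) level by level, as in A.1, gives a unique global solution at these states. On levels $l\ge1$ it is the solution from Lemma 1. This covers all states except those in $\{f>0\}\subset D$.

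We must check that the required gradients exist at zeros of $W_0$, where barriers can accumulate. The initial closed loop is a contraction. By (2), $\sqrt{2W_0(s)}$ is the Euclidean norm of the sequence $(\gamma^{i/2}M^{1/2}e_0(s_i))_{i\ge0}$, so it is Lipschitz in $s$. Near an interior zero $\bar s$ of $W_0$, therefore,

$$0\le W_t(s)\le W_0(s)\le C\|s-\bar s\|^2.$$

Hence $\nabla W_t(\bar s)=0$. If $W_0(s)=0$, then $W_0(Ls)=0$, so (5) holds at $s$.

**Step 4: States with $f>0$.** Fix such an $x\in D_1$. Write $e_t=e_t^0(x)$, $y_t=x+B_0e_t$ and

$$\varphi(t)=\langle y_t\rangle=\langle x\rangle+b_0^\top e_t.$$

Let $i\ell\le\varphi(0)<(i+1)\ell$. We show that $y_t$ stays in this cell forever.

Let $\tilde W_t$ equal $W_t^1$ where $\langle y\rangle\ge i\ell$, and zero elsewhere. On $D\cap\{\langle y\rangle<(i+1)\ell\}$, it is a locally finite sum of smooth functions and is nonincreasing in $t$. Its values and gradients agree with those of $W_t^1$ throughout the cell. On the lower face this follows from Step 3.

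Solve (9) at level zero with $\tilde W_t$ in place of $W_t^1$. As long as this solution exists, the argument for (10) gives

$$\|e_t\|_M^2\le f(x)^2/\beta^2+2W_0^1(y_0).\tag{21}$$

By (18) and (19), $\|e_t\|\le1$ and $y_t\in D_2$. Also, (21) implies

$$\varphi(t)\ge\varphi(0)-\beta\sqrt{2W_0^1(y_0)}.$$

Either $W_0^1(y_0)=0$, or $y_0$ lies in the upper half of its cell and the subtracted term is less than $\ell/2$. In both cases $\varphi(t)\ge i\ell$.

For the upper face, choose $\varphi_j\in Z_j$ in the interval $(i+1)\ell+8^{-j}\ell\,[-2,-1]$. Since $\varphi_j\to(i+1)\ell>\varphi(0)$, for every large $j$ the solution exists on $[0,1/j]$ with $\varphi<\varphi_j$. If it first reached $\varphi_j$ at a time $t\in[1/j,j]$, then $y_t\in P_j$, and Lemma 1 would give

$$\dot\varphi(t)=-b_0^\top Me_t-\gamma\,b_0^\top B_0^\top\nabla W_t^1(y_t)\le\|b_0\|\|M\|-\gamma\Lambda\|b_0\|^2<0.$$

This is impossible at a first arrival from below. So the solution exists on $[0,j]$ with $\varphi<\varphi_j$. Letting $j\to\infty$, it is global and remains in the cell. It therefore solves (5), with nondecreasing value.

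Any other solution also obeys (21), so it cannot leave the cell through the lower face. It then solves the same smooth equation and coincides with ours.

**Step 5: The return.** Step 4 gives $\varphi(t)<\varphi(0)+\ell$, that is, $b_0^\top e_t<-f(x)+\ell$. Hence

$$W_t(x)\ge\tfrac12\|e_t\|_M^2\ge(f(x)-\ell)_+^2/(2\beta^2).$$

Integrating against $\rho^0$ and using (19) and (20),

$$J^*-J(\pi_t)\ge(1-\epsilon)\Big(\frac{\mathbb E_{\rho^0}f^2}{2\beta^2}+w\Big)\ge(1-\epsilon)\big(J^*-J(\pi_0)\big).$$

The last quantity is positive because $f\ne0$. ∎

### A.4 Proof of Theorem 2

The numbers $q_k=\prod_{i<k}(1-\eta_i\nu)$ are positive and strictly decreasing. Choose pairwise disjoint open balls in $D$, one for each $n>m$. On the levels above the $n$th ball we construct data of $C^{n-1}$ norm at most $2^{-n}\epsilon$. These data force $J^*-J(\pi_n)\ge\Delta_n$, whatever the policy does elsewhere. Summing over $n$ gives a smooth $e_0$ and proves the theorem.

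Fix $n$, and call its ball $O_0$, with center $x_0$. For $l=0,\dots,n$, proceed as follows:

- Choose $\chi_l\in C_c^\infty(O_l)$ equal to one near the center $x_l$ of $O_l$.
- Choose $c_l>0$ so small that $x_l+c_lB_lv_l\in O_l$ and $c_l\chi_lv_l$, placed on level $l$, has $C^{n-1}$ norm at most $2^{-n}\epsilon/(n+2)$.
- Put $y_{l,k}=x_l+q_kc_lB_lv_l$ for $0\le k\le n$. These are distinct points of $O_l$.
- If $l<n$, let $x_{l+1}=y_{l,n-l-1}$. Choose a ball $O_{l+1}$ centered there whose closure lies in $O_l$ and contains no other $y_{l,k}$.

Set $O_{n+1}=\emptyset$. On $O_0$, define $e_0^l=c_l\chi_lv_l$ for $l<n$, $e_0^l=0$ for $l>n$, and

$$e_0^n=\chi_n\big(c_nv_n+\omega^{1/2-n}\,b_n\cos\omega\langle x-x_n\rangle\big).$$

The oscillating term has $C^{n-1}$ norm of order $\omega^{-1/2}$, so the norm requirement holds for large $\omega$.

The set $\bigcup_{i>l}L^i(O_0\setminus\overline O_{l+1})$ is open and mapped into itself by $L$, and $e_0$ vanishes on it. By induction on $k$, so do $e_k$ and $W_k$.

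Choose $\varrho>0$, independently of $\omega$, such that $\chi_l=1$ on the ball $U_l$ of radius $\varrho$ around $x_l$. Require also that the ball of radius $2\varrho$ around $y_{l,k}$ lies in $O_0\setminus\overline O_{l+1}$ whenever $k\ne n-l-1$. Then (4) gives $e_k^l=q_kc_lv_l$ on $U_l$ for $k\le n-l-1$.

We claim that, for large $\omega$,

$$e_{n-l}^l(x)=q_{n-l}c_lv_l+\omega^{1/2-l}\,b_l\,\phi_l(\omega\langle x-x_l\rangle)\qquad\text{on }U_l.\tag{22}$$

Here $\phi_l$ is a trigonometric polynomial of bounded degree. As $\omega\to\infty$, it converges to a nonzero multiple of the $(n-l)$th derivative of the cosine.

The claim holds for $l=n$. Suppose it holds for some $l\ge1$, and put $k=n-l$. The oscillating term in (22) tends uniformly to zero. The next unfolded point thus lies in $O_0\setminus\overline O_{l+1}$, so $W_k^l=\frac12\|e_k^l\|_M^2$ on $U_l$. At the same iteration, level $l-1$ translates $U_{l-1}$ exactly onto $U_l$. The update therefore gives (22) for $l-1$, with

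$$\phi_{l-1}=-\gamma\eta_k\,\phi_l'\,\big(\nu q_kc_l+\omega^{1/2-l}\|b_l\|_M^2\,\phi_l\big).$$

This proves the claim.

At $l=0$, the oscillation has amplitude of order $\omega^{1/2}$ on the fixed ball $U_0$. Hence

$$J^*-J(\pi_n)\ge\tfrac12\int_{U_0}\|e_n^0\|_M^2\,d\rho^0\longrightarrow\infty\qquad(\omega\to\infty).$$

Choose $\omega$ so that this exceeds $\Delta_n$. ∎

### A.5 Proof of Theorem 3

Drop the index $k$, fix $s$, and put $a=\pi(s)$. Since $\mathbb E\boldsymbol u=0$, we have $\hat g(s)=\mu^{-1}\mathbb E[Q_\psi(s,a+\mu\boldsymbol u)\boldsymbol u]$. Split

$$Q_\psi=(Q_\psi-Q^\pi)-(Q^*-Q^\pi)+Q^*,$$

and test each contribution against a unit vector $\zeta\in\mathbb R^p$.

The first contributes at most $\mathcal E/\mu$, by Cauchy–Schwarz.

For the second, Assumption 1 gives $0\le V^*(s)-Q^*(s,\pi(s))\le Gr^2/2$ at every state. By (2) and (1),

$$0\le Q^*-Q^\pi\le\frac{\gamma Gr^2}{2(1-\gamma)}$$

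for all states and actions. The positive and negative parts of $\zeta^\top\boldsymbol u$ each have mean $1/\sqrt{2\pi}$. So this contribution has absolute value at most

$$\frac{\gamma Gr^2}{2\sqrt{2\pi}\,(1-\gamma)\mu}=\frac{\alpha r^2}{R_\mu}.$$

By Gaussian integration by parts, the third term gives $\mathbb E\nabla_aQ^*(s,a+\mu\boldsymbol u)$. The linear term in its Taylor expansion has mean zero, so it is within $Hp\mu^2/2$ of $\nabla_aQ^*(s,a)$.

Finally, $\nabla_aQ^*(s,a)=-\bar M(s)(a-\pi^*(s))$, where the averaged negative Hessian satisfies $\alpha I\preceq\bar M(s)\preceq GI$. Therefore

$$\big\|\hat g(s)+\bar M(s)(\pi(s)-\pi^*(s))\big\|\le\frac{\alpha r^2}{R_\mu}+\frac{\mathcal E}{\mu}+\frac{Hp\mu^2}{2}.\tag{23}$$

Since $\|I-\eta\bar M(s)\|\le1-\eta\alpha$, inequality (8) follows. States held at $\pi^*$, as in Section 3, do not affect it.

For the parameterized actor, $\|\pi_\theta-\pi^*\|_\infty\le\|\theta-\theta^*\|$. Average the vector in (23) against $\Phi$. Because $\rho^\pi\ge(1-\gamma)\rho^0$,

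$$\alpha\sigma(1-\gamma)I\preceq\mathbb E_{\rho^\pi}[\Phi\bar M\Phi^\top]\preceq GI,$$

which gives the stated variant.

*(i)* By induction, $r_k\le r_0$ and $r_{k+1}\le\big(1-\eta\alpha(1-r_0/R_\mu)\big)r_k$.

*(ii)* Suppose $r_k\le R_{\mu_k}/2$. Since $R_\mu$ is linear in $\mu$, the three terms in brackets in (8) are at most $\alpha R_{\mu_k}/4$, $\alpha R_{\mu_k}/16$ and $\alpha R_{\mu_k}/16$. Hence

$$r_{k+1}\le(1-\eta\alpha/4)R_{\mu_k}/2=R_{\mu_{k+1}}/2.$$

*(iii)* Take two states, a scalar action, and reward $-a^2/2$ at both states. Then $\pi^*=0$, $Q^*(s,a)=-a^2/2$, $\alpha=G=1$ and $H=0$, for any transitions. Start in state $1$ and let state $0$ be absorbing. State $1$ returns to itself if $a\le R_\mu$ and otherwise moves to $0$.

For the policy $\pi(0)=0$, $\pi(1)=R_\mu$, we have $\hat g(0)=0$ and

$$Q^\pi(1,a)=-\frac{a^2}{2}-\frac{\gamma R_\mu^2}{2(1-\gamma)}\,\mathbf 1\{a\le R_\mu\}.$$

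Consequently,

$$\hat g(1)=-R_\mu+\frac{\gamma R_\mu^2}{2\sqrt{2\pi}\,(1-\gamma)\mu}=0.$$

Thus $\pi$ is a suboptimal fixed point at distance exactly $R_\mu$ from $\pi^*$. ∎
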